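\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\vecop}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{A Note on a Short Proof of the Asymptotic Normality of Feasible GLS in Multivariate Regression with VAR Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bfseries Abstract:} We give a short proof of the theorem of Moriya and Noda (2025) on the asymptotic normality of the multivariate Prais--Winsten estimator. Once each observation is stacked with its lags, one moment bound and one lemma handle both stages of the estimator. The only limit theorems used are the ergodic theorem and Lyapunov's theorem for independent variables.

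\section{Introduction}

Many economic hypotheses, such as the absence of pricing errors in a factor model, are linear restrictions on a system of regressions whose errors are correlated across equations and over time. \citet{mn2025}, hereafter MN, test such restrictions with a Prais--Winsten (PW) feasible generalized least squares (FGLS) estimator for vector autoregressive (VAR) errors. It extends the Cochrane--Orcutt (CO) estimator of \citet{nagakura2024}. Their main result, Theorem 2, says that the PW estimator is asymptotically normal, with the covariance matrix that would be attained if the VAR were known.

Results of this kind have a long history. \citet{guilkey1973} consider systems with VAR errors. For a single equation, \citet{amemiya1973} proves that FGLS and GLS have the same limit law, and \citet[Section 9.7]{fuller1996} gives a textbook account. \citet{hannan1973} works in the frequency domain and allows ergodic regressors, while \citet{nguyen2019} extends Amemiya's time-domain argument. \citet{mandy1994} give general conditions for the equivalence of feasible and infeasible estimators. More recently, \citet{mn2026} revisit the CO estimator when regressors and errors follow a joint VAR.

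The usual proof treats OLS, the residual autoregression, GLS and FGLS as separate problems. It compares the last two through inverse covariance matrices whose size grows with the sample. For the serially uncorrelated system of \citet{zellner1962} there is a much shorter argument, because the estimated weight has a fixed size and can be taken outside every sum \citep[Section 7.5]{wooldridge2010}.

In this note, we reduce the whole two-stage procedure of MN to that argument. After each observation is stacked with its lags, the OLS, CO and PW estimators become three values of one function of fixed-size weights. Their errors and the residual VAR are governed by a single sample moment matrix, which we control by an elementary mean-square bound. The proof uses no lemma of MN and no earlier theorem on regression or VAR estimation. It also allows ergodic regressors in place of $m$-dependent ones.

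Section \ref{sec:model} gives the stacked form and states the theorems, numbered as in MN. Section \ref{sec:compare} compares the argument with earlier ones, and Section \ref{sec:conclusion} concludes. The proof of the main theorem occupies Appendices \ref{app:lemmas} and \ref{app:main}.

\section{Model and Test}\label{sec:model}

Throughout, $|\cdot|$ is the Euclidean (Frobenius) norm and $\|\xi\|_2=(\E|\xi|^2)^{1/2}$. Limits are taken as $T\to\infty$ with all other dimensions fixed.

\subsection{The Model}

The $N$ equations $Y_{i,t}=\alpha_i+x_{i,t}'\beta_i+e_{i,t}$ form the system
\begin{equation}\label{model}
Y_t=Z_t\kappa_0+e_t,\qquad e_t=\Phi V_t+\varepsilon_t,\qquad t=1,\dots,T.
\end{equation}
Here $Z_t=[I_N,X_t]$ with $X_t=\diag(x_{1,t}',\dots,x_{N,t}')$, and $\kappa_0=[\alpha_0',\beta_0']'$ collects the intercepts and slopes. The VAR has coefficients $\Phi=[\Phi_1,\dots,\Phi_p]$ and regressors $V_t=[e_{t-1}',\dots,e_{t-p}']'$.

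\begin{assumption}\label{a1}
The matrix $P(\zeta)=I_N-\sum_{j=1}^p\Phi_j\zeta^j$ is nonsingular for all complex $\zeta$ with $|\zeta|\le1$.
\end{assumption}

\begin{assumption}\label{a2}
The $\varepsilon_t$, $t\in\mathbb Z$, are independent, with mean zero, a common positive definite covariance matrix $\Omega$, and $\E|\varepsilon_t|^4\le c<\infty$. They need not be identically distributed.
\end{assumption}

\begin{assumption}\label{a3}
\textnormal{(i)} $\{X_t\}$ is strictly stationary and ergodic, $\E|X_t|^2<\infty$, and $M_Z=\E(Z_t'Z_t)$ is positive definite. \textnormal{(ii)} The sequences $\{X_t\}$ and $\{\varepsilon_t\}$ are independent of each other.
\end{assumption}

These assumptions cover the setting of MN. A stationary $m$-dependent sequence is ergodic, and (ii) is the usual meaning of their independence condition.\footnote{Independence of each pair of entries would not suffice. Take $N=p=1$, $\Phi=\phi\neq0$, independent symmetric signs $x_t$, and $\varepsilon_t=x_tx_{t-1}$. The GLS score for the slope is $(x_t-\phi x_{t-1})\varepsilon_t=x_{t-1}-\phi x_t$. Its long-run variance is $(1-\phi)^2$, whereas the theorem requires $1+\phi^2$.} MN list the positive definiteness of $M_Z$ as a conclusion, but it has to be assumed, since their conditions allow a constant regressor that duplicates the intercept. No case of their theorem is lost: if $M_Z\lambda=0$ with $\lambda\ne0$, then $Z_t\lambda=0$ almost surely (a.s.) for all $t$, and the inverse that defines their limit law does not exist.

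By Assumption \ref{a1}, $P(\zeta)^{-1}=\sum_{j\ge0}\Psi_j\zeta^j$ is analytic on a disc of radius greater than one. Thus $\Psi_0=I_N$ and $|\Psi_j|$ decays geometrically. We take the causal solution
\begin{equation}\label{ma}
e_t=\sum_{j\ge0}\Psi_j\varepsilon_{t-j}.
\end{equation}
Appendix \ref{app:extra} shows that other initial values give the same results.

The first result is included for completeness. The proof of the main theorem does not use it.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a3}, the OLS estimator exists a.s.\ for all large $T$, the limit $\Gamma_w=\lim\Var(T^{-1/2}\sum_{t=1}^TZ_t'e_t)$ exists, and
\[
\sqrt T(\hat\kappa^{OLS}-\kappa_0)\dto\mathcal N(0,M_Z^{-1}\Gamma_wM_Z^{-1}).
\]
\end{theorem}
\noindent{\bf Proof.} Appendix \ref{app:rest}.

\subsection{The Prais--Winsten FGLS Estimator in Stacked Form}

Stack each variable with its $p$ lags:
\[
y_t=\begin{bmatrix}Y_t\\ \vdots\\ Y_{t-p}\end{bmatrix},\qquad
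z_t=\begin{bmatrix}Z_t\\ \vdots\\ Z_{t-p}\end{bmatrix},\qquad
u_t=\begin{bmatrix}e_t\\ V_t\end{bmatrix}=y_t-z_t\kappa_0 .
\]
Quasi-differencing is now multiplication by $A=[I_N,-\Phi]$:
\[
Au_t=\varepsilon_t,\qquad Az_t=Z_t^{QD}:=Z_t-\sum_{j=1}^p\Phi_jZ_{t-j}.
\]
Write $\av{a_t}=T^{-1}\sum_{t=p+1}^Ta_t$. For square matrices $Q$ and $W$ of orders $N(p+1)$ and $N$, define
\begin{align}
M_T(Q,W)&=\av{z_t'Qz_t}+\frac1T\sum_{t=1}^pZ_t'WZ_t,\label{MT}\\
\kappa_T(Q,W)&=M_T(Q,W)^{-1}\Big(\av{z_t'Qy_t}+\frac1T\sum_{t=1}^pZ_t'WY_t\Big).\label{kT}
\end{align}
An inverse that does not exist is read as zero.

\emph{The first stage} is OLS, which is exactly
\begin{equation}\label{ols}
\hat\kappa^{OLS}=\kappa_T\big(\diag(I_N,0),\,I_N\big).
\end{equation}
Let $\hat u_t=y_t-z_t\hat\kappa^{OLS}$ and $\hat H=\av{\hat u_t\hat u_t'}$, partitioned according to $(e_t,V_t)$. The least squares VAR fitted to the residuals is
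\begin{equation}\label{var}
\hat\Phi=\hat H_{12}\hat H_{22}^{-1},\qquad \hat A=[I_N,-\hat\Phi],\qquad
\hat\Omega=\frac{T}{T-p}\,\hat A\hat H\hat A'.
\end{equation}

\emph{The second stage} of MN is least squares with weight $\hat\Omega^{-1}$ on transformed data. For $t>p$ these data are $(\hat Ay_t,\hat Az_t)$. For $t\le p$ they are $\hat\Omega^{1/2}\hat\Gamma^{-1/2}(Y_t,Z_t)$, where $\vecop\hat\Gamma=(I_{N^2}-\sum_j\hat\Phi_j\otimes\hat\Phi_j)^{-1}\vecop\hat\Omega$. Their estimator and its moment matrix are therefore
\begin{equation}\label{pw}
\hat\kappa^{PW}=\kappa_T(\hat Q,\hat W),\quad \hat M=M_T(\hat Q,\hat W),\qquad
\hat Q=\hat A'\hat\Omega^{-1}\hat A,\quad \hat W=\hat\Gamma^{-1}.
\end{equation}

The transformation for $t\le p$ is defined only if $\hat\Gamma$ exists and is positive definite. Otherwise we set $\hat W=0$.\footnote{This case can persist in large samples. The stable scalar model with $(\Phi_1,\Phi_2)=(1.2,-0.36)$ has $1-\Phi_1^2-\Phi_2^2<0$.} If $\hat\Gamma$ is positive definite, its definition gives $\hat\Gamma=\hat\Omega+\sum_j\hat\Phi_j\hat\Gamma\hat\Phi_j'\succeq\hat\Omega$ in the positive semidefinite order. Hence, in either case,
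\begin{equation}\label{Wbound}
0\preceq\hat W\preceq\hat\Omega^{-1}\quad\text{whenever $\hat\Omega$ is positive definite.}
\end{equation}

We can now state the main theorem. The matrix $M$ is the $M_Z^{QD_2}$ of MN.

\begin{theorem}\label{t2}
Under Assumptions \ref{a1}--\ref{a3}, the matrix $M=\E(Z_t^{QD\prime}\Omega^{-1}Z_t^{QD})$ is positive definite and $(\hat\Phi,\hat\Omega)\pto(\Phi,\Omega)$. Moreover,
\[
\hat M\pto M\qquad\text{and}\qquad\sqrt T(\hat\kappa^{PW}-\kappa_0)\dto\mathcal N(0,M^{-1}).
\]
The same holds if \eqref{var} is replaced by any consistent estimator of $(\Phi,\Omega)$ with $\hat\Omega$ symmetric.
\end{theorem}
\noindent{\bf Proof.} Appendix \ref{app:main}.

\medskip
The proof uses only that $\hat W=O_p(1)$, so it applies verbatim to $\hat W=0$.

\begin{corollary}\label{c1}
Theorem \ref{t2} also holds for the CO estimator $\hat\kappa^{CO}=\kappa_T(\hat Q,0)$, with $M_T(\hat Q,0)$ in place of $\hat M$.
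\end{corollary}

\subsection{Wald Tests}

Let $R$ be a fixed matrix of full row rank $q$, and consider $H_0:R\kappa_0=r$.

\begin{theorem}\label{t3}
Under Assumptions \ref{a1}--\ref{a3} and $H_0$,
\[
\mathcal W^{PW}=T(R\hat\kappa^{PW}-r)'[R\hat M^{-1}R']^{-1}(R\hat\kappa^{PW}-r)\dto\chi^2_q.
\]
The statistic $\mathcal W^{CO}$, formed in the same way from $\hat\kappa^{CO}$ and $M_T(\hat Q,0)$, has the same limit.
\end{theorem}
\noindent{\bf Proof.} Appendix \ref{app:rest}.

\medskip
MN write $\mathcal W^{CO}$ with $T-p$ both as the leading factor and as the divisor of the moment matrix, which gives the same statistic. The choice $R=[I_N,0]$, $r=0$ gives their test of zero intercepts.

\begin{corollary}
Under Assumptions \ref{a1}--\ref{a3} and $\alpha_0=0$, both statistics for this restriction converge in distribution to $\chi^2_N$.
\end{corollary}

\section{Comparison with Earlier Proofs}\label{sec:compare}

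\subsection{Steps That Are Not Needed}

The proof of Theorem \ref{t2} dispenses with four things.

\begin{enumerate}
\item \emph{Matrices whose size grows with $T$.} The time-domain proof of \citet{nguyen2019} uses spectral limits of quadratic forms, norm bounds for inverse Toeplitz matrices, and a truncation with a double limit. It then takes the passage to FGLS from \citet{amemiya1973}. Those tools also serve misspecified error models and trending regressors. For the present theorem, the passage to FGLS is the finite sum \eqref{finite}.

\item \emph{A separate theory for the first stage.} MN begin with a central limit theorem for OLS. By \eqref{ols}, the lemma that expands FGLS already gives all that is needed about OLS. The residual VAR is then consistent by continuity, and no rate or limit law for $\hat\Phi$ is required.

\item \emph{Convergence of the initial transformation.} MN derive the convergence of $\hat\Gamma$ from Lemma 3 of their Online Appendix. Inequality \eqref{Wbound} replaces this step, and it holds even if $I_{N^2}-\sum_j\Phi_j\otimes\Phi_j$ is singular.

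\item \emph{A central limit theorem for dependent variables.} Given the regressors, the GLS score is a sum of independent terms. This is why $m$-dependence can be dropped and two moments of the regressors suffice.
\end{enumerate}

\subsection{Sources of the Ingredients}

The individual devices are classical. Taking an estimated weight outside a sum is the system FGLS argument in \citet{wooldridge2010}, and \citet{mandy1994} is the closest general treatment of this step. That any consistent estimator of the autoregression suffices is noted by \citet[Section 3.2]{nguyen2019}, who traces it to Amemiya's argument. The double series for sample autocovariances is standard \citep[Section 7.3]{brockwell1991}. Lemma \ref{l3} is the fixed-regressor argument of \citet[Section 2.6]{anderson1971}, applied conditionally. The rearrangement in the proof of Theorem \ref{t1} is in the spirit of \citet{phillips1992}. Our contribution is the reduction \eqref{MT}--\eqref{Wbound}, which lets these devices prove the whole theorem.

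We have not seen the online appendices of \citet{mn2025,mn2026} or the text of \citet{nagakura2024}. The comparison with these works therefore rests on the main texts of the first two, and we make no line-by-line claim about their proofs.

\section{Conclusion}\label{sec:conclusion}

In stacked form, both stages of the multivariate PW procedure are weighted least squares with weights of fixed size. The main theorem of MN then follows from a moment bound, continuity and Lyapunov's theorem. The limits of the CO estimator and of the Wald statistics come with it, for any square-integrable stationary ergodic regressors that are independent of the errors and identify $\kappa_0$.

\appendix
\section{Appendix: Proofs}

Besides Slutsky's lemma, the continuous mapping theorem and the Cram\'er--Wold device, we use two results from \citet{billingsley1995}.

\begin{itemize}
\item \emph{Ergodic theorem} (Theorems 24.1 and 36.4). A fixed measurable function of the shifts of a strictly stationary ergodic sequence is again strictly stationary and ergodic. If it is integrable, its sample mean converges a.s.\ to its expectation.
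\item \emph{Lyapunov's theorem} (Theorem 27.3). Let $\xi_t$ be independent scalars with mean zero. If $T^{-1}\sum_{t=1}^T\E\xi_t^2\to\sigma^2>0$ and $T^{-2}\sum_{t=1}^T\E\xi_t^4\to0$, then $T^{-1/2}\sum_{t=1}^T\xi_t\dto\mathcal N(0,\sigma^2)$.
\end{itemize}

Assumptions \ref{a1}--\ref{a3} are in force throughout.

\subsection{Three Lemmas}\label{app:lemmas}

Put $g_t=\vecop z_t$ and $w_t=[g_t',u_t']'$, and let $S_T=\av{w_tw_t'}$.

\begin{lemma}\label{l1}
The matrices $G=\E(g_tg_t')$ and $H=\E(u_tu_t')$ do not depend on $t$, and
\[
\av{u_tg_t'}=O_p(T^{-1/2}),\qquad S_T\pto\diag(G,H).
\]
\end{lemma}

\begin{proof}
The ergodic theorem gives $\av{g_tg_t'}\to G$ a.s. By \eqref{ma}, $u_t=\sum_{j\ge0}B_j\varepsilon_{t-j}$ for constant matrices with $b=\sum_j|B_j|<\infty$. Hence $H=\sum_jB_j\Omega B_j'$ and
\[
u_tg_t'=\sum_jB_j\{\varepsilon_{t-j}g_t'\},\qquad
u_tu_t'-H=\sum_{i,j}B_i\{\varepsilon_{t-i}\varepsilon_{t-j}'-1_{i=j}\,\Omega\}B_j'.
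\]
Fix $i$ and $j$, and let $\xi_t$ be either expression in braces. Then $\|\xi_t\|_2\le C$, where $C^2=\max(c,\tr\Omega\,\tr G)$, so both series converge absolutely in $L^2$.

Integrating out the most recent innovation in $\xi_t$ gives zero. That innovation is independent of the regressors and of all other innovations, and it does not occur in $\xi_s$ for $s<t$. So the $\xi_t$ are orthogonal in $L^2$, and $\|\av{\xi_t}\|_2\le CT^{-1/2}$. The triangle inequality now gives
\[
\|\av{u_tg_t'}\|_2\le bCT^{-1/2},\qquad \|\av{u_tu_t'-H}\|_2\le b^2CT^{-1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{l2}
Let $Q_T$ and $W_T$ be any random matrices with $Q_T\pto Q$ and $W_T=O_p(1)$, where $Q$ is constant and $M_Q=\E(z_t'Qz_t)$ is nonsingular. Then $M_T(Q_T,W_T)\pto M_Q$ and
\[
\sqrt T\big(\kappa_T(Q_T,W_T)-\kappa_0\big)=M_Q^{-1}\sqrt T\av{z_t'Qu_t}+o_p(1)=O_p(1).
\]
\end{lemma}

\begin{proof}
The sums over $t\le p$ in \eqref{MT} and \eqref{kT} are $O_p(1)$. Thus $M_T(Q_T,W_T)=\av{z_t'Q_Tz_t}+o_p(1)$. Whenever this matrix is invertible, substituting \eqref{model} into \eqref{kT} gives
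\[
\sqrt T\big(\kappa_T(Q_T,W_T)-\kappa_0\big)=M_T(Q_T,W_T)^{-1}\big(\sqrt T\av{z_t'Q_Tu_t}+o_p(1)\big).
\]
Let $z_{i,t}$ and $u_{i,t}$ be the $i$th rows of $z_t$ and $u_t$. Then
\begin{equation}\label{finite}
\av{z_t'Q_Tz_t}=\sum_{i,j}(Q_T)_{ij}\av{z_{i,t}'z_{j,t}},\qquad
\sqrt T\av{z_t'Q_Tu_t}=\sum_{i,j}(Q_T)_{ij}\sqrt T\av{z_{i,t}'u_{j,t}}.
\end{equation}
These sums have a fixed number of terms. By Lemma \ref{l1}, each $\av{z_{i,t}'z_{j,t}}$ converges in probability to $\E(z_{i,t}'z_{j,t})$, and each $\sqrt T\av{z_{i,t}'u_{j,t}}$ is $O_p(1)$. So the first sum converges in probability to $M_Q$. The second is $O_p(1)$ and changes by $o_p(1)$ when $Q_T$ is replaced by $Q$.
\end{proof}

\begin{lemma}\label{l3}
Let $\{D_t\}$ be a strictly stationary ergodic sequence of matrices with $N$ rows, independent of $\{\varepsilon_t\}$, with $\E|D_t|^2<\infty$. Then $T^{-1/2}\sum_{t=1}^TD_t'\varepsilon_t\dto\mathcal N(0,\E(D_t'\Omega D_t))$.
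\end{lemma}

\begin{proof}
Fix a vector $\lambda$, and put $d_t=D_t\lambda$ and $\sigma^2=\E(d_t'\Omega d_t)$. It suffices to show that $T^{-1/2}\sum_{t=1}^Td_t'\varepsilon_t\dto\mathcal N(0,\sigma^2)$. If $\sigma^2=0$, then $d_t=0$ a.s., so assume $\sigma^2>0$.

On almost every path of $\{D_t\}$, the average $T^{-1}\sum_{t=1}^Td_t'\Omega d_t$ tends to $\sigma^2$ and $T^{-1}\sum_{t=1}^T|d_t|^2$ has a finite limit. The latter implies $|d_T|^2/T\to0$, and hence $\max_{1\le t\le T}|d_t|^2/T\to0$. Given such a path, the $d_t'\varepsilon_t$ are independent, with mean zero, variance $d_t'\Omega d_t$ and fourth moment at most $c|d_t|^4$. Also,
\[
\frac1{T^2}\sum_{t=1}^T|d_t|^4\le\frac{\max_{1\le t\le T}|d_t|^2}{T}\cdot\frac1T\sum_{t=1}^T|d_t|^2\to0.
\]
By Lyapunov's theorem, the conditional characteristic function of the normalized sum converges a.s.\ to that of $\mathcal N(0,\sigma^2)$. Dominated convergence removes the conditioning.
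\end{proof}

\subsection{Proof of Theorem \ref{t2}}\label{app:main}

\emph{Step 1: $M$ and $H_{22}=\E(V_tV_t')$ are positive definite.} If $\lambda'M\lambda=0$, then $Z_t^{QD}\lambda=0$ a.s.\ for all $t$. Inverting the filter gives $Z_t\lambda=\sum_j\Psi_jZ_{t-j}^{QD}\lambda=0$, where the series converges absolutely in $L^2$. So $\lambda=0$ by Assumption \ref{a3}(i).

Next, let $a=[a_1',\dots,a_p']'\ne0$, with first nonzero block $a_j$. By \eqref{ma}, $a'V_t$ equals $a_j'\varepsilon_{t-j}$ plus a function of earlier innovations. Hence $a'H_{22}a\ge a_j'\Omega a_j>0$.

\medskip\noindent
\emph{Step 2: the first stage.} Apply Lemma \ref{l2} to \eqref{ols}, for which $M_Q=M_Z$. It gives $\delta=\hat\kappa^{OLS}-\kappa_0\pto0$. The stacked residual is $\hat u_t=u_t-z_t\delta=J_Tw_t$, where $J_T=[-\delta'\otimes I,\ I]\pto[0,I]$. By Lemma \ref{l1},
\[
\hat H=J_TS_TJ_T'\pto H.
\]
Since $\E(\varepsilon_tV_t')=0$ and $Au_t=\varepsilon_t$, we have $\Phi=H_{12}H_{22}^{-1}$ and $\Omega=AHA'$. Continuity of \eqref{var} at $H$ gives $(\hat\Phi,\hat\Omega)\pto(\Phi,\Omega)$.

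\medskip\noindent
\emph{Step 3: the second stage.} For any consistent $(\hat\Phi,\hat\Omega)$ with $\hat\Omega$ symmetric, we have $\hat Q\pto Q=A'\Omega^{-1}A$, and $\hat W=O_p(1)$ by \eqref{Wbound}. For this $Q$,
\[
M_Q=M,\qquad z_t'Qu_t=Z_t^{QD\prime}\Omega^{-1}\varepsilon_t.
\]
A second application of Lemma \ref{l2} gives $\hat M\pto M$ and
\begin{equation}\label{linear}
\sqrt T(\hat\kappa^{PW}-\kappa_0)=M^{-1}\frac1{\sqrt T}\sum_{t=1}^TZ_t^{QD\prime}\Omega^{-1}\varepsilon_t+o_p(1),
\end{equation}
where the $p$ added summands are absorbed in the remainder. By Lemma \ref{l3} with $D_t=\Omega^{-1}Z_t^{QD}$, the normalized sum converges in distribution to $\mathcal N(0,M)$. The limit of \eqref{linear} is therefore $\mathcal N(0,M^{-1})$.\qed

\subsection{Proofs of Theorems \ref{t1} and \ref{t3}}\label{app:rest}

\begin{proof}[Proof of Theorem \ref{t1}]
By the ergodic theorem, $T^{-1}\sum_{t=1}^TZ_t'Z_t\to M_Z$ a.s., which gives existence. The sequence $D_s=\sum_{j\ge0}\Psi_j'Z_{s+j}$ satisfies the hypotheses of Lemma \ref{l3}. By \eqref{ma},
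\[
\sum_{t=1}^TZ_t'e_t-\sum_{s=1}^TD_s'\varepsilon_s
=\sum_{j\ge0}\Big(\sum_{s=1-j}^{T-j}-\sum_{s=1}^{T}\Big)Z_{s+j}'\Psi_j\varepsilon_s.
\]
For each $j$, at most $2j$ terms survive the cancellation. The $L^2$ norm of the difference is thus at most $2\|Z_0\|_2(\tr\Omega)^{1/2}\sum_jj|\Psi_j|$, which is finite and independent of $T$. Since $T^{-1/2}\sum_{s=1}^TD_s'\varepsilon_s$ has variance $\E(D_s'\Omega D_s)$, the limit $\Gamma_w$ exists and equals this matrix. Lemma \ref{l3} and Slutsky's lemma give the limit law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
The matrix $\Lambda=RM^{-1}R'$ is positive definite. Under $H_0$, Theorem \ref{t2} gives $\sqrt T(R\hat\kappa^{PW}-r)\dto\mathcal N(0,\Lambda)$ and $R\hat M^{-1}R'\pto\Lambda$. Hence $\mathcal W^{PW}\dto\chi_q^2$. For $\mathcal W^{CO}$, use Corollary \ref{c1}.
\end{proof}

\subsection{Lag Length and Initial Values}\label{app:extra}

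As in MN, Theorem \ref{t2} takes $p$ as given. For any fixed $\ell\ge p$, the errors also follow a VAR($\ell$) with zero trailing coefficients, and neither $M$ nor the leading term of \eqref{linear} depends on $\ell$. The maximum of finitely many $o_p(1)$ terms is $o_p(1)$. So the limits of $\hat M$, of the FGLS estimators and of the Wald statistics hold for any data-dependent order $\hat p$ with $\Pr(p\le\hat p\le\bar p)\to1$, where $\bar p$ is fixed.

Suppose finally that the recursion in \eqref{model} starts from arbitrary random values $e_0,\dots,e_{1-p}$. If necessary, extend the innovations to $t\le0$ by independent $\mathcal N(0,\Omega)$ vectors. Let $e_t^*$ and $u_t^*$ denote the errors and stacked errors given by \eqref{ma}. The difference $e_t-e_t^*$ solves the homogeneous recursion, so $|e_t-e_t^*|\le\eta\rho^t$ for some $\rho<1$ and some finite random variable $\eta$. The series $\sum_{t\ge1}\rho^t(|z_t|+|u_t^*|)$ has finite mean and hence converges a.s. Therefore $TS_T$ and $\sum_{t=1}^TZ_t'e_t$ differ from their starred versions by a.s.\ bounded amounts. The two limits in Lemma \ref{l1} persist, with $H$ computed from $u_t^*$, and $Au_t=\varepsilon_t$ still holds. All the theorems follow as before.

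\begin{thebibliography}{99}

\bibitem[Amemiya(1973)]{amemiya1973}
Amemiya, T. (1973), ``Generalized Least Squares with an Estimated Autocovariance Matrix,'' \emph{Econometrica}, 41, 723--732.

\bibitem[Anderson(1971)]{anderson1971}
Anderson, T. W. (1971), \emph{The Statistical Analysis of Time Series}, Wiley.

\bibitem[Billingsley(1995)]{billingsley1995}
Billingsley, P. (1995), \emph{Probability and Measure}, 3rd ed., Wiley.

\bibitem[Brockwell and Davis(1991)]{brockwell1991}
Brockwell, P. J. and Davis, R. A. (1991), \emph{Time Series: Theory and Methods}, 2nd ed., Springer.

\bibitem[Fuller(1996)]{fuller1996}
Fuller, W. A. (1996), \emph{Introduction to Statistical Time Series}, 2nd ed., Wiley.

\bibitem[Guilkey and Schmidt(1973)]{guilkey1973}
Guilkey, D. K. and Schmidt, P. (1973), ``Estimation of Seemingly Unrelated Regressions with Vector Autoregressive Errors,'' \emph{Journal of the American Statistical Association}, 68, 642--647.

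\bibitem[Hannan(1973)]{hannan1973}
Hannan, E. J. (1973), ``Central Limit Theorems for Time Series Regression,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 26, 157--170.

\bibitem[Mandy and Martins-Filho(1994)]{mandy1994}
Mandy, D. M. and Martins-Filho, C. (1994), ``A Unified Approach to Asymptotic Equivalence of Aitken and Feasible Aitken Instrumental Variables Estimators,'' \emph{International Economic Review}, 35, 957--979.

\bibitem[Moriya and Noda(2025)]{mn2025}
Moriya, K. and Noda, A. (2025), ``A Note on the Asymptotic Properties of the GLS Estimator in Multivariate Regression with Heteroskedastic and Autocorrelated Errors,'' arXiv:2503.13950.

\bibitem[Moriya and Noda(2026)]{mn2026}
Moriya, K. and Noda, A. (2026), ``Finite-Sample Properties of Model Specification Tests for Multivariate Dynamic Regression Models,'' arXiv:2601.21272.

\bibitem[Nagakura(2024)]{nagakura2024}
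Nagakura, D. (2024), ``Cochrane--Orcutt Type Estimator for Multivariate Linear Regression Model with Serially Correlated Errors,'' SSRN 4951695.

\bibitem[Nguyen(2019)]{nguyen2019}
Nguyen, H. D. (2019), ``Asymptotic Normality of the Time-Domain Generalized Least Squares Estimator for Linear Regression Models,'' arXiv:1902.03347.

\bibitem[Phillips and Solo(1992)]{phillips1992}
Phillips, P. C. B. and Solo, V. (1992), ``Asymptotics for Linear Processes,'' \emph{Annals of Statistics}, 20, 971--1001.

\bibitem[Wooldridge(2010)]{wooldridge2010}
Wooldridge, J. M. (2010), \emph{Econometric Analysis of Cross Section and Panel Data}, 2nd ed., MIT Press.

\bibitem[Zellner(1962)]{zellner1962}
Zellner, A. (1962), ``An Efficient Method of Estimating Seemingly Unrelated Regressions and Tests for Aggregation Bias,'' \emph{Journal of the American Statistical Association}, 57, 348--368.

\end{thebibliography}

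\end{document}
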